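# A Counting Proof of Unique Low Rank Recovery for Piecewise Toeplitz Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short elementary proof of the uniqueness theorem of Li, Rojas, Chatterjee and Hjalmarsson for random piecewise Toeplitz operators $\mathcal A:\mathbf R^{n_1\times n_2}\to\mathbf R^M$. We count the operators that fail by attaching linearly independent polynomials to them. No concentration inequality, eigenvalue bound or covering argument is needed. The same argument strengthens the theorem: $\mathcal O(r(n_1+n_2))$ measurements determine all matrices of rank at most $r$ simultaneously, except with probability $e^{-cM}$, with no statistical assumption on the matrix and no relation between its dimensions.

*Index Terms:* rank minimization, Toeplitz matrix, uniqueness, polynomial method.

## I. Introduction

Rank minimization is the matrix counterpart of compressed sensing (CS), with low rank in place of sparsity [2]. An unknown real $n_1\times n_2$ matrix $\mathbf X$ of rank $r$ is observed through

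$$
\mathbf y=\mathcal A(\mathbf X)=\big[\langle \mathbf A_1,\mathbf X\rangle,\dots,\langle \mathbf A_M,\mathbf X\rangle\big]^T, \tag{1}
$$

where $\langle \mathbf A_k,\mathbf X\rangle=\mathrm{Tr}(\mathbf A_k^T\mathbf X)$. Recovery is *unique* if no other matrix of rank at most $r$ produces the same $\mathbf y$.

An unstructured operator takes $Mn_1n_2$ numbers to store. Li, Rojas, Chatterjee and Hjalmarsson [1] introduced piecewise Toeplitz operators, which take only $(M+n_1-1)n_2$. Their main theorem concerns such an operator with bounded random entries, in the regime $n_2=n_1^2$ and $r^2=\mathcal O(n_1)$. It states that a fixed $\mathbf X$ with a certain statistical low rank property is recovered uniquely with probability exceeding $1-\exp\big(-cM/(r^2n_1^2)\big)$, once $M\ge Cr^2(n_1+n_2)\log(n_1n_2)$.

The difficulty is that the measurements are dependent, their distribution may be discrete, and a continuum of competing matrices must be excluded. We handle all three points with one observation: a Toeplitz operator depends on its entries in a triangular way. When the entries are restricted to two values each, this lets us count the bad operators by linear algebra. A general distribution reduces to that case by drawing each entry twice.

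Section II sets up the model and records the triangular property. Section III contains the count and the theorem, and Section IV concludes. The Appendix holds two comparisons that the proof does not use.

### A. Relations to Previous Works

The argument of [1], which builds on the Toeplitz analysis in [3], is the only earlier one we know for this theorem. It rewrites (1) as a block sparse system and bounds four types of Gram matrix entries by Hoeffding's inequality, splitting the dependent sums into independent parts. It then controls bias terms through the statistical assumption, in a calculation that is omitted there, and applies Gershgorin's theorem. These estimates treat a single sparsifying matrix, while each competitor of $\mathbf X$ brings its own. Our proof treats all competitors together and uses no result of [1].

Eldar, Needell and Plan [4] proved uniqueness from $4nr-4r^2$ Gaussian measurements of $n\times n$ matrices, and Xu [5] treated generic measurements by algebraic geometry. These results do not cover dependent measurements with discrete entries. The usual route through the rank restricted isometry property (RIP) [2] is also unavailable, because that property fails for the present operators (see the Appendix).

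Our two tools are adapted from earlier work. The idea of assigning a product polynomial to each pattern, testing it on witnesses and counting dimensions comes from the zero-pattern bound of Rónyai, Babai and Ganapathy [6]. Here each factor depends on earlier choices, so the patterns are leaves of a binary tree, a setting studied in [7], [8]. The bound of [6] was recently used to count witnesses for low rank competitors in matrix completion [9]. Drawing a second sample and choosing between the two at random is the symmetrization of Vapnik and Chervonenkis [10]; see [11] for related two-point decompositions. What we add is the link between these tools and the Toeplitz structure. Everything needed is proved below.

## II. Sensing with Piecewise Toeplitz Matrices

### A. Problem Formulation

Let $n_1,n_2,r,M$ be positive integers, and put

$$
d=2r(n_1+n_2).
$$

Every $n_1\times n_2$ matrix of rank at most $2r$ can be written as $\mathbf U\mathbf V^T$ with $\mathbf U\in\mathbf R^{n_1\times 2r}$ and $\mathbf V\in\mathbf R^{n_2\times 2r}$. The two factors have $d$ entries in total.

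For $1\le p\le n_2$ and $1\le q\le n_1$, define

$$
\mathcal Z_{p,q}=\big\{\mathbf Z:\ \operatorname{rank}\mathbf Z\le 2r,\ \ \mathbf Z(q,p)=1,\ \ \mathbf Z(i,p)=0\text{ for } i<q\big\}.
$$

Suppose that two distinct matrices of rank at most $r$ have the same measurements. Choose a nonzero column of their difference, and divide the difference by the first nonzero entry of that column. This shows that if $\mathcal A$ is not injective on the matrices of rank at most $r$, then

$$
\mathcal A(\mathbf Z)=\mathbf 0\quad\text{for some }(p,q)\text{ and some }\mathbf Z\in\mathcal Z_{p,q}. \tag{2}
$$

### B. Piecewise Toeplitz Matrices

**Definition 1 (Piecewise Toeplitz [1]).** Let $\mathbf A[j]$ be the $M\times n_1$ matrix whose $k$th row is the transposed $j$th column of $\mathbf A_k$. The operator $\mathcal A$ is *piecewise Toeplitz* if each of $\mathbf A[1],\dots,\mathbf A[n_2]$ is Toeplitz.

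Equivalently, there are numbers $\xi_{j,l}$, with $1\le j\le n_2$ and $1-n_1\le l\le M-1$, such that

$$
\mathcal A(\mathbf Z)_k=\sum_{j=1}^{n_2}\sum_{i=1}^{n_1}\xi_{j,k-i}\,\mathbf Z(i,j),\qquad k=1,\dots,M. \tag{3}
$$

We call these numbers the *generators*. In terms of them, the random model of [1] reads as follows.

*Condition 1.* The generators are i.i.d. with mean $0$ and variance $1/M$, and $|\xi_{j,l}|\le\sqrt{c_0/M}$ for a constant $c_0\ge1$.

Fix a pair $(p,q)$. The $q$th column of $\mathbf A[p]$ is a vector $\mathbf s\in\mathbf R^M$ made of $M$ different generators,

$$
s_k=\xi_{p,k-q},\qquad k=1,\dots,M.
$$

Freeze all other generators at arbitrary values, and write $\mathcal A_{\mathbf s}$ for the operator as a function of $\mathbf s$.

**Proposition 1 (Triangularity).** *If $\mathbf Z\in\mathcal Z_{p,q}$ and $\mathbf s,\mathbf t\in\mathbf R^M$ agree in their first $k-1$ coordinates, then*

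$$
\mathcal A_{\mathbf s}(\mathbf Z)_k-\mathcal A_{\mathbf t}(\mathbf Z)_k=s_k-t_k .
$$

*Proof.* In (3), only the terms $\xi_{p,k-i}\mathbf Z(i,p)$ can change when $\mathbf s$ is replaced by $\mathbf t$. Those with $i<q$ are zero. For $i>q$, the generator $\xi_{p,k-i}$ is either frozen or is the coordinate with index $k-(i-q)<k$, so it does not change. The term with $i=q$ changes from $s_k$ to $t_k$. ∎

## III. Main Result and Proof

Keep $(p,q)$ and the frozen generators fixed, and define the set of bad vectors

$$
B=\big\{\mathbf s\in\mathbf R^M:\ \mathcal A_{\mathbf s}(\mathbf Z)=\mathbf 0\text{ for some }\mathbf Z\in\mathcal Z_{p,q}\big\}.
$$

Both $B$ and the set of generator arrays satisfying (2) for this $(p,q)$ are projections of closed sets. They are therefore $\sigma$-compact and measurable.

**Proposition 2 (Counting Bound).** *Let $Q=Q_1\times\dots\times Q_M$, where each $Q_k\subset\mathbf R$ has at most two elements. Then*

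$$
|B\cap Q|\le\binom{2M+d}{d}.
$$

*Proof.* By enlarging $Q$, we may assume that every $Q_k$ has exactly two elements. For $\mathbf s\in Q$, let $\bar s_k$ be the element of $Q_k$ other than $s_k$, and set

$$
P_{\mathbf s}(\mathbf Z)=\prod_{k=1}^M\left(1-\frac{\mathcal A_{\mathbf s}(\mathbf Z)_k}{s_k-\bar s_k}\right).
$$

For each $\mathbf t\in B\cap Q$, choose $\mathbf Z_{\mathbf t}\in\mathcal Z_{p,q}$ with $\mathcal A_{\mathbf t}(\mathbf Z_{\mathbf t})=\mathbf 0$. Then $P_{\mathbf t}(\mathbf Z_{\mathbf t})=1$.

If $\mathbf s\ne\mathbf t$, let $k$ be the first coordinate in which they differ, so that $t_k=\bar s_k$. Proposition 1 gives $\mathcal A_{\mathbf s}(\mathbf Z_{\mathbf t})_k=s_k-\bar s_k$. The $k$th factor vanishes, and hence $P_{\mathbf s}(\mathbf Z_{\mathbf t})=0$.

It follows that the polynomials $(\mathbf U,\mathbf V)\mapsto P_{\mathbf s}(\mathbf U\mathbf V^T)$, for $\mathbf s\in B\cap Q$, are linearly independent: evaluating a linear combination at a factorization of $\mathbf Z_{\mathbf t}$ returns the coefficient of $P_{\mathbf t}$. They all have degree at most $2M$ in $d$ variables, and the space of such polynomials has dimension $\binom{2M+d}{d}$. ∎

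Averaging this bound over a random choice of $Q$ gives the theorem. Logarithms are natural.

**Theorem 1 (Main Result).** *Let $\mathcal A$ be a piecewise Toeplitz operator satisfying Condition 1, and suppose that*

$$
M\ge 32\,c_0\log(50c_0)\;r(n_1+n_2). \tag{4}
$$

*Then, with probability exceeding $1-e^{-M/(8c_0)}$, the operator $\mathcal A$ is injective on the set of all $n_1\times n_2$ matrices of rank at most $r$.*

*Proof.* Fix $(p,q)$ and condition on the generators outside $\mathbf s$. This determines $B$ and leaves the coordinates of $\mathbf s$ i.i.d.

We may generate $\mathbf s$ by drawing two independent copies $\mathbf u,\mathbf v$ of it, and then taking each $s_k$ to be $u_k$ or $v_k$ according to an independent fair coin. Given $\mathbf u$ and $\mathbf v$, the vector $\mathbf s$ is uniform on $Q=\prod_k\{u_k,v_k\}$. Put $\delta=\Pr\{u_1\ne v_1\}$. By Proposition 2 and independence of the coordinates,

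$$
\Pr\{\mathbf s\in B\}
=\mathbb E\,\frac{|B\cap Q|}{|Q|}
\le\binom{2M+d}{d}\prod_{k=1}^M\mathbb E\,\frac1{|\{u_k,v_k\}|}
=\binom{2M+d}{d}\Big(1-\frac\delta2\Big)^M. \tag{5}
$$

Condition 1 gives $2/M=\mathbb E(u_1-v_1)^2\le 4c_0\delta/M$, so $\delta\ge1/(2c_0)$. Remove the conditioning and sum over the $n_1n_2$ pairs in (2):

$$
\Pr\{\text{not injective}\}\le n_1n_2\binom{2M+d}{d}e^{-M/(4c_0)}. \tag{6}
$$

It remains to simplify the right side. With $\lambda=1/(32c_0)$, the binomial theorem gives

$$
\binom{2M+d}{d}\le\lambda^{-d}(1+\lambda)^{2M+d}\le(33c_0)^d\,e^{M/(16c_0)}.
$$

Also $n_1n_2\le2^{n_1+n_2}\le(\sqrt2)^d$ and $33\sqrt2<50$. Therefore

$$
\Pr\{\text{not injective}\}<(50c_0)^d\,e^{-3M/(16c_0)}\le e^{-M/(8c_0)},
$$

where the last inequality is equivalent to (4). ∎

**Corollary 1 (Theorem 1 of [1]).** *Assume Condition 1 and $n_1<n_2=n_1^2$. Put $C=32c_0\log(50c_0)$ and $c=1/(8c_0)$. If $M\ge Cr^2(n_1+n_2)\log(n_1n_2)$, then any $\mathbf X$ of rank $r$ is recovered uniquely from (1) with probability exceeding $1-\exp\big(-cM/(r^2n_1^2)\big)$.*

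*Proof.* Since $n_1n_2\ge8$, the hypothesis implies (4). Moreover $e^{-cM}\le\exp\big(-cM/(r^2n_1^2)\big)$. The event in Theorem 1 does not involve $\mathbf X$, so the conclusion holds whether $\mathbf X$ is fixed or random. ∎

**Remark:** 1) The order of (4) is optimal for injectivity. If $r\le n_1\le n_2$, the matrices supported on the first $r$ rows form a linear space of dimension $rn_2$, so every operator needs $M\ge rn_2\ge r(n_1+n_2)/2$. In particular, the additional factor $r\log(n_1n_2)$ in [1] is not needed for uniqueness.

2) Condition 1 enters only through the i.i.d. assumption and the lower bound on $\delta$. Inequality (5) holds for any distribution of the generators, with no moment assumptions.

3) Like the theorem of [1], Theorem 1 concerns uniqueness from exact measurements. It makes no claim about noise or about a particular reconstruction algorithm.

## IV. Conclusion

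The uniqueness theorem for piecewise Toeplitz sensing follows from a triangular identity, a dimension count for polynomials and one averaging step. The resulting guarantee holds for all low rank matrices at once, uses the optimal order $r(n_1+n_2)$ of measurements, and fails with probability exponentially small in $M$.

## V. Appendix

*Hypotheses and constants of [1].* Assumption 1 of [1] concerns the coefficients that express $n_2-r$ columns of $\mathbf X$ through the other $r$, and asks them to be i.i.d. with mean zero and a given variance. Corollary 1 needs neither this assumption nor the restriction $r^2=\mathcal O(n_1)$.

Theorem 1 also covers the explicit constants at the end of the argument in [1], namely

$$
M\ge\frac{384c_0^2}{\epsilon^2-128c\,c_0^2}\,r^2(n_1+n_2)\log(n_1n_2),\qquad 0<c<\frac{\epsilon^2}{128c_0^2},
$$

for any $0<\epsilon<2$. Since $\log(n_1n_2)>2$ in that regime, these conditions force $M\ge192c_0^2\,r(n_1+n_2)$ and $c<1/(8c_0)$. The first bound implies (4), because $\log(50c_0)\le4c_0$.

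*Failure of the RIP.* The rank RIP with constant below $1$ requires $\|\mathcal A(\mathbf Z)\|_2^2<2\|\mathbf Z\|_F^2$ for every $\mathbf Z$ of rank one. The next statement shows that, for large $n_2$, this fails with high probability whenever $n_1\le M\le n_1n_2/6$.

**Proposition 3 (No Restricted Isometry).** *Assume Condition 1 and $M\ge n_1$. With probability at least $1-12c_0/n_2$, some $\mathbf Z$ of rank one satisfies*

$$
\|\mathcal A(\mathbf Z)\|_2^2\ge\frac{n_1n_2}{3M}\,\|\mathbf Z\|_F^2 .
$$

*Proof.* Let $\mathbf 1\in\mathbf R^{n_1}$ be the all-ones vector, and put $\mathbf g=\sum_{k\le n_1}\mathbf A_k^T\mathbf 1$ and $\mathbf Z=\mathbf 1\mathbf g^T$. Then $\sum_{k\le n_1}\mathcal A(\mathbf Z)_k=\|\mathbf g\|_2^2$, so the Cauchy–Schwarz inequality gives

$$
\|\mathcal A(\mathbf Z)\|_2^2\ge\frac{\|\mathbf g\|_2^4}{n_1}=\frac{\|\mathbf g\|_2^2}{n_1^2}\,\|\mathbf Z\|_F^2 .
$$

The coordinates $g_j=\sum_{|l|<n_1}(n_1-|l|)\,\xi_{j,l}$ are independent, with mean zero and variance $\sigma^2=(2n_1^3+n_1)/(3M)$. Since $\mathbb E\,\xi_{j,l}^4\le c_0/M^2$, expanding the fourth power gives $\mathbb E\,g_j^4\le3c_0\sigma^4$. By Chebyshev's inequality, $\|\mathbf g\|_2^2\ge n_2\sigma^2/2\ge n_1^3n_2/(3M)$ with probability at least $1-12c_0/n_2$. ∎
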